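# A SHORT CONVERGENCE PROOF FOR PARAMETER STEP-BASED EXPLORATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a short, self-contained proof of the convergence theorem for Parameter Step-Based Exploration (PSBE), a zeroth-order actor-critic method with Markovian mini-batches. First, one expansion of the smoothed Bellman operator gives the policy gradient and the ascent inequality, for both Lipschitz and smooth Markov Decision Processes (MDPs). Next, a triangle inequality controls the critic along each sample path, and one second-moment bound handles all sampling errors. The argument needs no ergodicity assumption and sharpens the original result. In dimension $d$ and at exploration scale $\sigma\le1$, an $\varepsilon$-stationary point is reached, up to critic approximation error, after $O(d\sigma^{-3}\varepsilon^{-2})$ transitions in the Lipschitz case and $O(d\sigma^{-2}\varepsilon^{-2})$ in the smooth case. The first bound saves a factor $\sqrt d$.

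## 1 INTRODUCTION

A deterministic controller needs an outside source of randomness in order to explore. **Parameter-based exploration** supplies it by perturbing the policy parameters, either once per episode (Sehnke et al., 2010) or within the episode (Lei et al., 2025). Anonymous (2026), henceforth *the PSBE paper*, draws a new Gaussian perturbation at each step and trains the actor and a linear temporal-difference (TD) critic on the same mini-batch. Its main result, Theorem 9, gives sample complexities $O(d^{1.5}\sigma^{-3}\varepsilon^{-2})$ for Lipschitz MDPs and $O(d\sigma^{-2}\varepsilon^{-2})$ for smooth ones.

The proof in that paper is the only one we know. It uses seventeen auxiliary statements. These establish the regularity of the value and action-value functions, prove smoothness of the objective separately in each regime, bound four Markovian error terms, and produce two coupled inequalities that are then solved.

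Several general analyses of actor-critic methods are closely related. Xu et al. (2020) treat Markovian mini-batches with a nested critic loop and a bounded score function. For single-loop methods with i.i.d. samples, Chen et al. (2021) use a Lyapunov function and smoothness of the critic's fixed point, and Olshevsky & Gharesifard (2023) use a small-gain argument. Chen & Zhao (2023; 2025) treat the harder case of one Markovian sample per update, for score-function actors. Huang et al. (2024) remove fixed-point smoothness for abstract recursions with martingale noise. These results do not apply directly to PSBE, whose samples are dependent and whose multiplier $u/\sigma$ is unbounded. From Chen et al. (2021) we borrow the idea of keeping the squared mean update in the ascent inequality, so that it pays for the movement of the critic's target.

**Contributions.** The individual tools below are classical and are credited where they appear. Our contribution is an arrangement that removes most of the work.

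- **A proof from three lemmas.** We differentiate only the one-step Bellman operator, applied to a *fixed* function. No value function or TD fixed point is differentiated, and Lipschitz continuity of the policy gradient is never needed. The two regimes differ in a single constant.
- **Sharper bounds.** The constants in the main inequality are explicit. For $\sigma\le 1$, the Lipschitz complexity improves from $d^{1.5}$ to $d$. The complexity for the deterministic objective improves from $O(d^4\varepsilon^{-3})$ to $O(d^2\varepsilon^{-3})$.

## 2 PRELIMINARIES

### 2.1 Markov Decision Process

The MDP has transition density $P(s'|s,a)$, reward $r(s,a)\in[0,R_{\max}]$, initial law $P_0$ and discount $\gamma\in(0,1)$. Put $\tau=1/(1-\gamma)$. We write $\nu[f]=\int f\,d\nu$, and $\|\nu\|_1$ for the total mass of $|\nu|$.

Let $\mu_\theta$, $\theta\in\mathbb R^d$, be a deterministic policy with expected discounted return $J_D(\theta)$. The exploring policy plays $\mu_{\theta+\sigma u}(s)$, with an independent $u\sim\mathcal N(0,I_d)$ at each step. Its value function is $V_\theta$, and its return is $J_\sigma(\theta)=P_0[V_\theta]$.

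### 2.2 Problem Formulation and Core Idea

The exploring policy has mean reward, transition kernel and Bellman operator
$$r_\theta(s)=\mathbb E_u\, r(s,\mu_{\theta+\sigma u}(s)),\qquad P_\theta(\cdot|s)=\mathbb E_u\,P(\cdot|s,\mu_{\theta+\sigma u}(s)),\qquad \mathcal T_\theta v=r_\theta+\gamma P_\theta v .$$
Thus $\mathcal T_\theta V_\theta=V_\theta$ and $0\le V_\theta\le\tau R_{\max}$. Na & Lee (2026) study the analogous operator for smoothing in action space.

The visitation distribution $\nu_\theta=(1-\gamma)\sum_{n\ge0}\gamma^nP_0P_\theta^n$ satisfies the balance equation
$$\nu_\theta=(1-\gamma)P_0+\gamma\,\nu_\theta P_\theta. \tag{1}$$
We work with the normalized return
$$F(\theta)=(1-\gamma)J_\sigma(\theta)=\nu_\theta[r_\theta]\in[0,R_{\max}].$$

**Key insight: differentiate one step only.** The notation $\nabla\mathcal T_\theta v$ always means the gradient in the subscript of $\mathcal T$, with $v$ held fixed. Both $\nabla F(\theta)$ and the mean actor update have the form $\nu_\theta[\nabla\mathcal T_\theta v]$. In the first case $v=V_\theta$, and in the second $v$ is the critic. One lemma about $\mathcal T_\theta v$, combined with (1), therefore gives all the regularity we need.

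### 2.3 Actor-critic architecture and Markovian sampling

The critic is $v_\omega(s)=\varphi(s)^\top\omega$, and $\Pi$ is the projection onto the ball $\|\omega\|\le R_\omega$.

> **Algorithm 1 (PSBE).** At iteration $t=0,\dots,T-1$, let $s_0$ be the last state of the previous batch (arbitrary if $t=0$).
>
> 1. For $i=0,\dots,M-1$, draw $u_i\sim\mathcal N(0,I_d)$, play $a_i=\mu_{\theta_t+\sigma u_i}(s_i)$, observe $s_i'\sim P(\cdot|s_i,a_i)$, and set
> $$\delta_i=r(s_i,a_i)+\gamma v_{\omega_t}(s_i')-v_{\omega_t}(s_i).$$
> With probability $\gamma$ put $s_{i+1}=s_i'$. Otherwise draw $s_{i+1}\sim P_0$.
> 2. **Actor:** $\theta_{t+1}=\theta_t+\xi^\theta h_t$, where $h_t=\frac1M\sum_i\delta_iu_i/\sigma$.
> 3. **Critic:** $\omega_{t+1}=\Pi(\omega_t+\xi^\omega g_t)$, where $g_t=\frac1M\sum_i\delta_i\varphi(s_i)$.

**Remark 1.** The TD error uses the successor *before* a possible restart, as is standard for time limits (Pardo et al., 2018). This is the update analyzed in the PSBE paper; see its equations (20), (78) and (105). Its pseudocode does not distinguish $s_i'$ from $s_{i+1}$. Appendix E shows that the theorem is false if $s_{i+1}$ is used in $\delta_i$.

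Within a batch, the states follow the kernel $\tilde P_\theta=\gamma P_\theta+(1-\gamma)P_0$, which preserves $\nu_\theta$ by (1). Let $\rho_0=1$ and $\rho_n=\sup_{\theta,s}\frac12\|\tilde P_\theta^n(\cdot|s)-\nu_\theta\|_1$ for $n\ge1$. On a difference of probability measures, $\tilde P_\theta$ acts as $\gamma P_\theta$. Hence $\rho_n\le\gamma^n$, and
$$m:=\sum_{n\ge0}\rho_n\le\tau .$$
This is Doeblin's argument; the bound is also recorded in Wang et al. (2026, Proposition 1). The mixing assumption $\rho_n\le\kappa\rho^n$ of the PSBE paper is thus automatic. Any constants for which it holds also give $m\le1+\kappa/(1-\rho)$.

The stationary mean of the critic update is affine in $\omega$:
$$G(\theta,\omega)=\nu_\theta[\varphi\,(\mathcal T_\theta v_\omega-v_\omega)]=A(\theta)\omega+b(\theta),\qquad A(\theta)=\nu_\theta[\varphi(\gamma P_\theta\varphi-\varphi)^\top].$$

**Assumption 1.** We have $\|\varphi\|\le\Phi$ and $w^\top A(\theta)w\le-\lambda\|w\|^2$ for all $\theta,w$, where $\lambda>0$. The projection ball contains $\omega_0$ and the zero $\omega_\theta^*$ of each $G(\theta,\cdot)$.

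The condition on the ball is implicit in the PSBE paper, for example in its equation (108). Any $R_\omega\ge\max\{\|\omega_0\|,R_{\max}\Phi/\lambda\}$ satisfies it. Note that $\|A(\theta)\|\le L_g:=2\Phi^2$.

**Assumption 2.** For all $\theta$, $\ \nu_\theta[(v_{\omega^*_\theta}-V_\theta)^2]\le\Xi_{\rm critic}$.

## 3 FUNDAMENTAL ASSUMPTIONS

The two regimes are those of the PSBE paper. Assumptions 1–3 are in force throughout.

### 3.1 Lipschitz regime

**Assumption 3.** Uniformly in the states, $r$ and $\log P$ are Lipschitz in the action, with constants $L_r$ and $L_P$, and $\mu_\theta$ is $L_\mu$-Lipschitz in $\theta$.

We use only the consequence that the maps
$$x\mapsto r(s,\mu_x(s))\qquad\text{and}\qquad x\mapsto\log P(s'|s,\mu_x(s)) \tag{2}$$
are $k$-Lipschitz, where $k=L_\mu\max\{L_r,L_P\}$ may be taken positive. Logarithms are taken on the support of $P(\cdot|s,a)$, which does not depend on $a$.

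### 3.2 Smooth regime

**Assumption 4.** In addition, the gradients of $r$, $\log P$ and $\mu_\theta$ in these variables are Lipschitz, with constants $L_{2,r}$, $L_{2,P}$ and $L_{2,\mu}$.

By the chain rule, the maps (2) then have $k_2$-Lipschitz gradients, where $k_2=L_\mu^2\max\{L_{2,r},L_{2,P}\}+L_{2,\mu}\max\{L_r,L_P\}$. The regime enters the analysis only through
$$\ell=k/\sigma\quad\text{(Lipschitz)},\qquad\qquad \ell=k^2+k_2\quad\text{(smooth)}.$$

## 4 MAIN THEORY

Define
$$D=1+R_{\max}+2\Phi R_\omega,\qquad W=1+\tau R_{\max},\qquad K=2k\Phi D/\lambda,\qquad L=W(\ell+2k^2\tau).$$
For $\omega$ in the ball, $D$ bounds both $|\delta_i|$ and $1+\|v_\omega\|_\infty$. Likewise, $W$ bounds $1+\|V_\theta\|_\infty$.

Unless stated otherwise, $O(\cdot)$ hides only $R_{\max},\Phi,R_\omega,\lambda,k,k_2$ and $\xi^\omega$. Thus $L=O(\tau/\sigma+\tau^2)$ in the Lipschitz regime and $L=O(\tau^2)$ in the smooth regime.

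### 4.1 Regularity of the auxiliary objective

The first two lemmas are proved in Appendix A.

**Lemma 1 (One step).** *For bounded $v$ and every state $s$, the map $\theta\mapsto\mathcal T_\theta v(s)$ is $k(1+\|v\|_\infty)$-Lipschitz, and its gradient is $\ell(1+\|v\|_\infty)$-Lipschitz. With $a=\mu_{\theta+\sigma u}(s)$ and $s'\sim P(\cdot|s,a)$,*
$$\nabla\mathcal T_\theta v(s)=\mathbb E\big[(r(s,a)+\gamma v(s')-v(s))\,u/\sigma\big],\qquad \|\nabla P_\theta v(s)\|\le k\,P_\theta|v|(s). \tag{3}$$

In particular, the stationary mean of the actor update is $H(\theta,\omega)=\nu_\theta[\nabla\mathcal T_\theta v_\omega]$.

**Lemma 2 (Consequences of balance).** *The function $F$ is differentiable, with $\nabla F(\theta)=\nu_\theta[\nabla\mathcal T_\theta V_\theta]$. For all $\theta,\Delta,\omega$,*
$$|F(\theta+\Delta)-F(\theta)-\langle\nabla F(\theta),\Delta\rangle|\le\tfrac L2\|\Delta\|^2, \tag{4}$$
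$$\|\omega^*_{\theta+\Delta}-\omega^*_\theta\|\le K\tau\|\Delta\|, \tag{5}$$
$$\|H(\theta,\omega)-\nabla F(\theta)\|\le k\Phi\|\omega-\omega_\theta^*\|+k\sqrt{\Xi_{\rm critic}}. \tag{6}$$

### 4.2 Convergence analysis of PSBE

Let $\mathbb E_t$ denote expectation given the history at the start of batch $t$. The next lemma is a mini-batch estimate of the kind used by Xu et al. (2020). It is proved in Appendix B.

**Lemma 3 (One batch).** *In batch $t$, let $X_i=X(s_i,u_i,s_i')$ be vectors with $\mathbb E_t[\|X_i\|^2\mid s_i=s]\le S^2$ for all $s$. Put $f(s)=\mathbb E_t[X_i\mid s_i=s]$. Then*
$$\mathbb E_t\Big\|\frac1M\sum_{i<M}X_i-\nu_{\theta_t}[f]\Big\|^2\le\frac{12mS^2}M .$$

To state the main theorem, set
$$\beta_0=\Big(\frac{2\xi^\theta}{\lambda(1-\gamma)\xi^\omega}\Big)^2,\qquad \sigma_M^2=\frac{12mD^2d}{\sigma^2M},$$
$$a_1=2R_{\max}+12k^2\Phi^2R_\omega^2,\qquad a_2=36k^2D^2\Big(1+\frac{8\Phi^4}{\lambda^2}\Big),\qquad a_3=6k^2\Phi^2K^2,\qquad C=\max\{1,2a_3\}.$$

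**Theorem 4.** *Let $\xi^\omega\le\min\{\lambda/(2L_g^2),1/\lambda\}$, $\ \xi^\theta\le1/(2L)$ and $\beta_0\le1/C$. Then, for all $T,M\ge1$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{a_1}{\xi^\theta T}+\frac{a_2m}M+(L\xi^\theta+a_3\beta_0)\,\sigma_M^2+3k^2\Xi_{\rm critic}. \tag{7}$$
*If $\sigma^2\le d$ and $0<\varepsilon\le1$, the right side is at most $\varepsilon+3k^2\Xi_{\rm critic}$ for a choice of $T$ and $M$ with*
$$TM=O\Big(\frac m{\varepsilon^2}\Big(\frac1{\xi^\theta}+\frac{Ld}{\sigma^2}\Big)\Big). \tag{8}$$
*In particular, $\xi^\theta=c/L$ with a sufficiently small constant $c$ gives*
$$TM=\begin{cases}O\Big(\dfrac{d\,(1+\sigma)}{(1-\gamma)^3\sigma^3\varepsilon^2}\Big)&\text{(Lipschitz regime)},\\[3mm] O\Big(\dfrac d{(1-\gamma)^3\sigma^2\varepsilon^2}\Big)&\text{(smooth regime)}.\end{cases} \tag{9}$$

The proof is in Appendix C.

**Remark 2 (Theorem 4 contains Theorem 9 of the PSBE paper).**

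- *Hypotheses.* The coupling factor there is $\beta=\beta_0+2\sqrt{\beta_0}\ge\beta_0$. That paper also imposes $\xi^\theta\le1/(6L_{2,\sigma})$ in its Appendix D.1, where $L_{2,\sigma}$ is its smoothness constant, and $\sigma^2<d$ in its Appendix D.2.2. Our proof of (7) works for any $L$ satisfying (4), and so for any Lipschitz constant of $\nabla J_\sigma$ or $\nabla F$.
- *The inequality.* Since $\nabla J_\sigma=\tau\nabla F$, multiplying (7) by the MDP constant $\tau^2$ gives its inequality (24).
- *The complexity.* Since $1+\sigma\le2\sqrt d$, the rates (9) imply its rates (25). Its smaller step $\xi^\theta=c(1-\gamma)\sigma^2\xi^\omega/(L_{2,\sigma}d)$ is also covered. There $L_{2,\sigma}$ is of order $\sqrt d\,\tau^2/\sigma$ or $\tau^2$, so $L=O(L_{2,\sigma})$, and (8) gives $O(m\tau L_{2,\sigma}d\sigma^{-2}\varepsilon^{-2})$. This is its (25), in which mixing constants are suppressed.
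- *The discount.* The hidden constants of that paper depend on $\gamma$ (for example its $C_1$), so its statement about $J_\sigma$ is one for fixed $\gamma$. Its displayed power $(1-\gamma)^{-3}$ is computed with the normalized gradient $\nabla F$; see its equations (67) and (94). We prove that power in the same normalization. For the unnormalized gradient, replacing $\varepsilon$ by $\varepsilon/\tau^2$ multiplies our constant by $\tau^4$.

The same estimates transfer the result to the deployed policy (Appendix D).

**Corollary 5.** *In the smooth regime, $\|\nabla J_\sigma(\theta)-\nabla J_D(\theta)\|\le\tau L\sigma\sqrt d$. Hence, for fixed $\gamma$ and a suitable $\sigma^2$ of order $\varepsilon/d$,*
$$\frac1T\sum_{t<T}\mathbb E\|\nabla J_D(\theta_t)\|^2\le\varepsilon+O(\Xi_{\rm critic})\qquad\text{with}\qquad TM=O(d^2\varepsilon^{-3}).$$

## APPENDIX A

### A.1 Proof of Lemma 1

Fix $s$. Write $p_x=P(\cdot|s,\mu_x(s))$, $\ q(x)=r(s,\mu_x(s))+\gamma\int vp_x$ and $B=1+\|v\|_\infty$. Then $\mathcal T_\theta v(s)=\mathbb E\,q(\theta+\sigma u)$.

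A Gaussian convolution of a bounded function is smooth, and differentiating the Gaussian density gives
$$\nabla\mathcal T_\theta v(s)=\mathbb E[q(\theta+\sigma u)\,u/\sigma]$$
(Nesterov & Spokoiny, 2017). As $\mathbb Eu=0$, this is the identity in (3).

For $a,b>0$ we have $\frac{|a-b|}{a+b}=\tanh\frac{|\log a-\log b|}2\le\frac{|\log a-\log b|}2$. (The PSBE paper uses the same bound on $\tanh$ in its Lemma 16.) Therefore
$$|p_y-p_x|\le k\|y-x\|\,\frac{p_x+p_y}2,\qquad\text{and so}\qquad\int|p_y-p_x|\le k\|y-x\|. \tag{10}$$
The second bound shows that $q$, and hence its convolution, is $kB$-Lipschitz. The first gives
$$|P_{\theta'}v-P_\theta v|\le\tfrac k2\|\theta'-\theta\|\,(P_\theta|v|+P_{\theta'}|v|).$$
Letting $\theta'\to\theta$ proves the inequality in (3).

It remains to bound the variation of the gradient. In the Lipschitz regime we test against a unit vector $e$, which gives the dimension-free constant known from Duchi et al. (2012):
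$$|\langle\nabla\mathcal T_{\theta'}v(s)-\nabla\mathcal T_\theta v(s),e\rangle|\le\frac{kB\|\theta'-\theta\|}\sigma\,\mathbb E|\langle u,e\rangle|\le\frac k\sigma B\|\theta'-\theta\|.$$

In the smooth regime, $\nabla p_x=p_x\nabla\log p_x$ and (10) give
$$\int\|\nabla p_y-\nabla p_x\|\le k\int|p_y-p_x|+k_2\|y-x\|\le(k^2+k_2)\|y-x\|.$$
We may differentiate $q$ under the integral, since $\|\nabla p_y\|\le ke^kp_x$ for $\|y-x\|\le1$. Thus $\nabla q$ is $(k^2+k_2)B$-Lipschitz, and convolution preserves this. ∎

### A.2 Proof of Lemma 2

Let $\theta'=\theta+\Delta$, and abbreviate $\nu=\nu_\theta$, $\nu'=\nu_{\theta'}$ and $V=V_\theta$. Subtracting two copies of (1) gives
$$\nu'-\nu=\gamma(\nu'-\nu)P_{\theta'}+\gamma\nu(P_{\theta'}-P_\theta).$$
Taking norms and using (10) yields the familiar perturbation bound (cf. Achiam et al., 2017)
$$\|\nu'-\nu\|_1\le k\tau\|\Delta\|. \tag{11}$$

**Proof of (4).** Equation (1) at $\theta'$ gives $\nu'[V-\gamma P_{\theta'}V]=(1-\gamma)P_0[V]=F(\theta)$. Since $F(\theta')=\nu'[r_{\theta'}]$ and $V=\mathcal T_\theta V$,
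$$F(\theta')-F(\theta)=\nu'[\mathcal T_{\theta'}V-\mathcal T_\theta V].$$
This is the performance difference identity of Kakade & Langford (2002). As in their work and in Schulman et al. (2015), we replace $\nu'$ by $\nu$. By (11) and Lemma 1, the cost is at most $k\tau\|\Delta\|\cdot kW\|\Delta\|$.

Next replace the integrand by $\langle\nabla\mathcal T_\theta V,\Delta\rangle$. By Lemma 1, this costs at most $\frac12\ell W\|\Delta\|^2$. The total error is at most $\frac L2\|\Delta\|^2$, which proves differentiability, the gradient formula and (4) together.

**Proof of (5).** Put $\omega=\omega^*_\theta$ and $v=v_\omega$. Since $G(\theta,\omega)=0$,
$$A(\theta')(\omega-\omega^*_{\theta'})=G(\theta',\omega)-G(\theta,\omega)=(\nu'-\nu)[\varphi(\mathcal T_{\theta'}v-v)]+\nu[\varphi(\mathcal T_{\theta'}v-\mathcal T_\theta v)].$$
The left side has norm at least $\lambda\|\omega-\omega^*_{\theta'}\|$. By (11) and Lemma 1, the right side has norm at most $(\tau+1)k\Phi D\|\Delta\|\le\lambda K\tau\|\Delta\|$.

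**Proof of (6).** The reward terms cancel, so $H(\theta,\omega)-\nabla F(\theta)=\gamma\nu[\nabla P_\theta(v_\omega-V)]$. Equation (1) gives $\gamma\nu P_\theta\le\nu$. With (3), we obtain
$$\|H(\theta,\omega)-\nabla F(\theta)\|\le k\,\nu[|v_\omega-V|]\le k\Phi\|\omega-\omega^*_\theta\|+k\sqrt{\Xi_{\rm critic}}.\qquad∎$$

## APPENDIX B

### B.1 Proof of Lemma 3

Let $Y_i=X_i-\nu_{\theta_t}[f]$. Since $\|f\|\le S$, we have $\mathbb E_t\|Y_i\|^2\le4S^2$.

For $j<i$, condition on the history up to and including $s_{j+1}$. This fixes $Y_j$. The conditional mean of $Y_i$ is $\tilde P_{\theta_t}^{\,i-j-1}f(s_{j+1})-\nu_{\theta_t}[f]$, which has norm at most $2S\rho_{i-j-1}$. Hence $\mathbb E_t\langle Y_j,Y_i\rangle\le4S^2\rho_{i-j-1}$. Expanding the square and using $m\ge1$,
$$\mathbb E_t\Big\|\sum_{i<M}Y_i\Big\|^2\le4S^2M+8S^2mM\le12mS^2M.\qquad∎$$

## APPENDIX C

### C.1 Proof of Theorem 4: the inequality

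Write $\operatorname{Av}x_t=\frac1T\sum_{t<T}\mathbb Ex_t$, and set
$$z_t=\|\omega_t-\omega^*_{\theta_t}\|,\qquad\bar h_t=\mathbb E_th_t,\qquad H_t=H(\theta_t,\omega_t),\qquad\zeta_t=g_t-G(\theta_t,\omega_t),\qquad\eta=\lambda\xi^\omega/2 .$$
Since $\sqrt{\beta_0}=\tau\xi^\theta/\eta\le1$, we have $\xi^\theta\le\eta\le\frac12$.

**Sampling errors.** Apply Lemma 3 to $\delta_i\varphi(s_i)$, to $\delta_iu_i/\sigma$, and to $\nabla\mathcal T_{\theta_t}v_{\omega_t}(s_i)$. The respective values of $S$ are $\Phi D$, $D\sqrt d/\sigma$ and $kD$. By (3), the third batch average has $\mathbb E_t$-mean $\bar h_t$. Using Jensen's inequality in that case, we get
$$\mathbb E_t\|\zeta_t\|^2\le\frac{12m\Phi^2D^2}M,\qquad\mathbb E_t\|h_t-H_t\|^2\le\sigma_M^2,\qquad\|\bar h_t-H_t\|^2\le\frac{12mk^2D^2}M. \tag{12}$$

**Analysis of the critic.** Assumption 1 and the bound on $\xi^\omega$ give
$$\|I+\xi^\omega A(\theta)\|^2\le1-2\lambda\xi^\omega+(\xi^\omega L_g)^2\le1-2\eta\le(1-\eta)^2.$$
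Before projection, the new critic differs from $\omega^*_{\theta_t}$ by $(I+\xi^\omega A(\theta_t))(\omega_t-\omega^*_{\theta_t})+\xi^\omega\zeta_t$. Projection does not increase this distance. By (5), the target then moves by at most $K\tau\xi^\theta\|h_t\|$. So, on every sample path,
$$z_{t+1}\le(1-\eta)z_t+\eta\Big(\frac2\lambda\|\zeta_t\|+K\sqrt{\beta_0}\,\|h_t\|\Big).$$
By convexity of the square,
$$z_{t+1}^2\le(1-\eta)z_t^2+\eta\Big(\frac8{\lambda^2}\|\zeta_t\|^2+2K^2\beta_0\|h_t\|^2\Big).$$
Sum over $t$, and use $z_0\le2R_\omega$, $\ \xi^\theta\le\eta$ and (12):
$$\operatorname{Av}z_t^2\le\frac{4R_\omega^2}{\xi^\theta T}+\frac{96m\Phi^2D^2}{\lambda^2M}+2K^2\beta_0\operatorname{Av}\|h_t\|^2. \tag{13}$$

**Analysis of the actor.** By (4),
$$\mathbb E_tF(\theta_{t+1})-F(\theta_t)\ge\xi^\theta\langle\nabla F(\theta_t),\bar h_t\rangle-\tfrac L2(\xi^\theta)^2\,\mathbb E_t\|h_t\|^2.$$
Apply the identity $2\langle x,y\rangle=\|x\|^2+\|y\|^2-\|x-y\|^2$ and sum over $t$. Since $0\le F\le R_{\max}$,
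$$\operatorname{Av}\|\nabla F(\theta_t)\|^2\le\frac{2R_{\max}}{\xi^\theta T}+\operatorname{Av}\|\nabla F(\theta_t)-\bar h_t\|^2+L\xi^\theta\operatorname{Av}\|h_t\|^2-\operatorname{Av}\|\bar h_t\|^2 .$$
By (6) and (12),
$$\|\nabla F(\theta_t)-\bar h_t\|^2\le3k^2\Phi^2z_t^2+3k^2\Xi_{\rm critic}+\frac{36mk^2D^2}M .$$
Substitute this bound, and then (13). With $\chi=L\xi^\theta+a_3\beta_0$, the result is
$$\operatorname{Av}\|\nabla F(\theta_t)\|^2\le\frac{a_1}{\xi^\theta T}+\frac{a_2m}M+3k^2\Xi_{\rm critic}+\operatorname{Av}\big(\chi\|h_t\|^2-\|\bar h_t\|^2\big).$$
The conditional variance of $h_t$ is at most $\mathbb E_t\|h_t-H_t\|^2$, so $\mathbb E_t\|h_t\|^2\le\|\bar h_t\|^2+\sigma_M^2$. The step-size conditions give $\chi\le1$. The last average is therefore at most $\chi\sigma_M^2$, which proves (7). ∎

### C.2 Proof of Theorem 4: the sample complexity

Take
$$T=\Big\lceil\frac{2a_1}{\xi^\theta\varepsilon}\Big\rceil,\qquad M=\Big\lceil\frac{2m}\varepsilon\Big(a_2+\frac{12\chi D^2d}{\sigma^2}\Big)\Big\rceil .$$
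Then the right side of (7) is at most $\varepsilon+3k^2\Xi_{\rm critic}$. Since $\beta_0\le\sqrt{\beta_0}=\tau\xi^\theta/\eta$ and $\tau\le L/(2k^2)$, we have $\chi=O(L\xi^\theta)$. Multiplying $T$ by $M$ gives (8).

For $\xi^\theta=c/L$ we have $\sqrt{\beta_0}\le c/(2k^2\eta)$, so this step is admissible when $c$ is small. As $\sigma^2\le d$ and $m\le\tau$, bound (8) becomes $O(\tau Ld\sigma^{-2}\varepsilon^{-2})$. Inserting the two values of $L$ gives (9). ∎

## APPENDIX D

### D.1 Proof of Corollary 5

In the smooth regime the function $q$ of Appendix A.1 is itself differentiable. The bounds of Lemma 1 and the gradient formula of Lemma 2 therefore also hold at $\sigma=0$, by the same proofs. Mark the objects at $\sigma=0$ with a superscript $0$, drop the subscript $\theta$, and put $\varrho=\sigma\sqrt d\ge\mathbb E\|\sigma u\|$.

By (10), the two transition kernels differ by at most $k\varrho$ in $\|\cdot\|_1$. The argument for (11) then gives $\|\nu-\nu^0\|_1\le k\tau\varrho$. The Lipschitz bounds on $q$ and $\nabla q$ give, at every state,
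$$|\mathcal TV-\mathcal T^0V|\le kW\varrho,\qquad\|\nabla\mathcal TV-\nabla\mathcal T^0V\|\le\ell W\varrho .$$
Since $\mathcal T^0$ is a $\gamma$-contraction, the first of these implies $\|V-V^0\|_\infty\le\tau kW\varrho$. Now write
$$\nabla F-\nabla F^0=(\nu-\nu^0)[\nabla\mathcal TV]+\nu^0[\nabla\mathcal TV-\nabla\mathcal T^0V]+\gamma\nu^0[\nabla P^0(V-V^0)].$$
The three terms have norms at most $k^2\tau W\varrho$, $\ \ell W\varrho$ and $k^2\tau W\varrho$, which sum to $L\varrho$. Multiplying by $\tau$ proves the first claim.

It follows that $\|\nabla J_D\|^2\le2\tau^2\|\nabla F\|^2+2\tau^2L^2d\sigma^2$, where $L$ depends on neither $d$ nor $\sigma$. Choose $\sigma^2=\varepsilon/(4\tau^2(1+L)^2d)$ and apply (9) with accuracy $\varepsilon/(4\tau^2)$. ∎

## APPENDIX E

### E.1 Why the TD error must use the successor before the restart

This example justifies Remark 1 and is not used in the proofs above. Take states $\{0,1\}$, which may be replaced by two unit intervals. Let the features be one-hot, $P_0$ uniform, $\gamma=\frac12$ and $\mu_\theta=\theta\in\mathbb R$. Set
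$$P(1|s,a)=p(a)=\tfrac12+\tfrac14\sin a,\qquad r(s,a)=s+\tfrac14(1-p(a)).$$
Cauchy–Schwarz and $\gamma\nu_\theta P_\theta\le\nu_\theta$ give $w^\top A(\theta)w\le-(1-\sqrt\gamma)\,\nu_\theta[v_w^2]$, and $\nu_\theta$ puts mass at least $\frac14$ on each state. So Assumptions 1–4 hold for large $R_\omega$, with $\Xi_{\rm critic}=0$. By (1),
$$F(\theta)=\tfrac12+\tfrac14\mathbb E\,p(\theta+\sigma u),\qquad F'(0)=\tfrac1{16}e^{-\sigma^2/2}>0 .$$

Now use $s_{i+1}$ in place of $s_i'$ in the TD error. Start from $\theta_0=0$ and $v_{\omega_0}(s)=s+\frac34$. The TD error $\delta^\circ$ computed with $\omega_0$ has conditional mean
$$s+\tfrac14(1-p(a))+\tfrac12\big(\tfrac34+\tfrac12p(a)+\tfrac14\big)-s-\tfrac34=0$$
for every state and action. The batch averages of $\delta^\circ u$ and $\delta^\circ\varphi$ are thus averages of martingale differences, with $L^2$ norm $O(M^{-1/2})$. Moreover, $|\delta-\delta^\circ|\le2\|\omega_t-\omega_0\|$. By induction on $t$, we get $(\theta_t,\omega_t)\to(0,\omega_0)$ in $L^1$ as $M\to\infty$.

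The left side of (7) then tends to $F'(0)^2>0$, while the right side tends to $a_1/(\xi^\theta T)$. For large $T$ the inequality fails, whatever the constants and step sizes. ∎
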